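# SHARP CONVERGENCE RATES FOR LOCAL PRINCIPAL COMPONENT LINES IN JUMP REGRESSION

Claude

*Autonomous unpublished manuscript*

Qiu (1998) fits a discontinuous surface on an $n\times n$ grid by detecting jump candidates and passing local principal component lines through them. With $p>4$ finite error moments and a detection window of width $k\asymp n^{2/p}$, the rate $n^{-1+2/p}$ was stated for the convergence of these lines to the tangents. We determine when their directions can have this rate, for $C^3$ jump curves with Lipschitz sides and a nonrandom detection threshold. The rate is attainable on all such curves if and only if $p\le6$. It is attainable uniformly on all those with nonvanishing curvature if and only if $p\le8$, and at almost every point of the latter if and only if $p<10$. Explicit examples with Gaussian noise show that no $p$ and no admissible tuning can beat $n^{-2/3}$, $n^{-3/4}$ and $n^{-4/5}$ in these three settings. All three exponents are sharp for the procedure. For step surfaces with Gaussian noise, we also obtain a normal approximation with explicit bias at almost every point of a curved arc.

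*Key words and phrases.* Discrepancy, edge detection, jump location curves, lower bounds, principal component line, window width.

**1. Introduction.** This paper determines how accurately a local principal component (PC) line recovers the direction of a jump location curve (JLC). The line is the central device of the surface fitting procedure of Qiu (1998). That procedure flags jump candidates using windows of width $k$, fits a PC line to the candidates in a wider window of width $k^*$, and then smooths on one side of the line. Later edge-preserving methods build on the same device [Qiu and Mukherjee (2010)].

Theorem 3.1 of Qiu (1998) takes $k\asymp n^{2/p}$, where the errors have $p>4$ moments. It states that the line converges to the tangent in position and direction, and that the rate can be $O(n^{-1+2/p})$. For Gaussian errors this would allow any exponent below 1. The argument for the direction, however, divides a remainder by a variance that tends to zero, and treats the quotient as having the order of the remainder. It suggests taking $k^*$ barely larger than $k$. At almost every point of a circle, that choice turns out to give an error of order $(k/k^*)^2$.

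We show that the stated rate can be recovered by taking $k^*\asymp\sqrt{kn}$, but only for a bounded range of $p$. For $C^3$ curves and a nonrandom threshold, the results are as follows.

| Where the rate is required | $n^{-1+2/p}$ is attainable iff | Limit over all $p$ | Obstacle |
|---|---|---|---|
| At every point of every arc | $p\le6$ | $n^{-2/3}$ | Flat stretches along a grid row |
| Uniformly on every curved arc | $p\le8$ | $n^{-3/4}$ | Rounding near a horizontal tangent |
| At almost every point of every curved arc | $p<10$ | $n^{-4/5}$ | Noise in the candidate set |

The first two limits are attained, and the third is attained within any positive power of $n$. The last two lower bounds hold for the indicator of the disc in Qiu's own main example.

Minimax theory for boundaries was developed by Korostelev and Tsybakov (1993). Recent work widens the class of boundaries whose location can be estimated [Henneuse (2024); Kim and Ohn (2026)]. Bengs, Eulert and Holzmann (2019) constructed confidence sets from a rotated kernel estimator. Hall and Raimondo (1997, 1998) showed that the accuracy of a local linear approximation on a grid depends on arithmetic properties of the slope. Our distinction between typical and worst points follows theirs.

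Tangent estimation from noise-free grids has been studied in digital geometry. Lachaud and de Vieilleville (2006) gave an average error of order $n^{-2/3}$ for smooth convex shapes. Lachaud, Coeurjolly and Levallois (2017) obtained that order uniformly from local covariance matrices. These are the best earlier guarantees for the direction that we know of. On curved arcs we prove the uniform rate $n^{-3/4}$ in the presence of noise.

For independent samples near a manifold, the trade-off between thickness and curvature in local principal components is well known [Kaslovsky and Meyer (2014)]. Those results do not apply here, because the candidates lie on a lattice, are dependent and are cut off by a square window. Each of these three features contributes a term to the error.

Section 2 describes the candidate set. Section 3 gives the upper bounds, Section 4 the normal approximation and Section 5 the lower bounds. Some remarks follow in Section 6, and the proofs are in the Appendix.

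**2. The jump candidate points.** We observe
$$z_{ij}=f(i/n,j/n)+\epsilon_{ij},\qquad i,j=1,\dots,n. \tag{2.1}$$
The errors come from one i.i.d. double array with mean 0, variance $\sigma^2>0$ and $E|\epsilon_{11}|^p<\infty$, where $p>4$. We identify a design point with the pixel $u=(i,j)$.

Let $k=2l+1$ and $W=\{-l,\dots,l\}^2$. Write $\bar z(u)$ and $\bar\epsilon(u)$ for means over $u+W$. The gradient of the least squares plane on $u+W$ is a positive multiple of $v(u)=\sum_{s\in W}s\,z_{u+s}$. Let $d(u)$ be the vector $kv(u)/\|v(u)\|_\infty$ with its coordinates rounded to the nearest integers. Ties and the case $v(u)=0$ are settled by any fixed rule with $\|d(u)\|_\infty=k$. The windows at $u\pm d(u)$ are then adjacent to $u+W$ and disjoint from it. As in Qiu (1998), $u$ is a *candidate* if
$$\min_{\pm}\big|\bar z(u)-\bar z(u\pm d(u))\big|>b. \tag{2.2}$$

For a point $P$ of a JLC, take the square of width $k^*=2M+1$ pixels centered at the design point nearest to $P$. The *PC line* passes through the mean of the candidates in this square, along the leading eigenvector of their covariance matrix. Let $\Theta_n(P)$ be its angle with the tangent at $P$, with $\Theta_n(P)=\pi/2$ if the line is undefined.

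A nonrandom tuning $(k,k^*,b)$ is *admissible* if
$$k\asymp n^{2/p},\qquad b\to0,\qquad \frac{kb}{\log n}\to\infty,\qquad \eta:=\frac{k}{k^*}+\frac{k^*}{n}\to0. \tag{2.3}$$
This includes every tuning allowed in Theorems 2.2 and 3.1 of Qiu (1998), with $\sigma$ treated as known. Note that $\eta^2\ge4k/n$.

A *regular arc* $\Gamma\subset(0,1)^2$ is a compact part of an embedded $C^3$ curve with the following property. Each point of $\Gamma$ has a neighborhood which the curve cuts into two sides, $f$ is Lipschitz on each side, and the jump between them is nonzero. A point on the curve is assigned to one of the sides. The arc is *curved* if its curvature never vanishes.

Near $P\in\Gamma$ we may reflect or interchange the axes, and change the sign of the data, so that the curve is $y=\phi(x)$ with slope $\theta\in[0,1]$ at $P$, and
$$f=g+J(\cdot)\,I\{\text{below the curve}\}.$$
Here $g$ and $J(\cdot)$ are Lipschitz, and $J:=J(P)>0$. In these coordinates $\hat\theta$ is the slope of the PC line, and $\phi'',\phi'''$ denote derivatives at $P$.

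Let $A(u)$ be the fraction of $u+W$ lying on the opposite side of the curve from $u$. Put
$$\zeta(u)=\begin{cases}\bar\epsilon(u)-\bar\epsilon(u-d(u)),&u\text{ above the curve},\\ \bar\epsilon(u+d(u))-\bar\epsilon(u),&u\text{ below the curve}.\end{cases}$$

THEOREM 2.1. *Let $\Gamma$ be a regular arc and let the tuning be admissible. Put $\rho=C(bk^*/n+k/n)$ for a suitable constant $C$. Almost surely, for all large $n$, all $P\in\Gamma$ and all $u$ within $2k^*$ pixels of $P$,*
$$I\{JA(u)+\zeta(u)>b+\rho\}\le I\{u\text{ is a candidate}\}\le I\{JA(u)+\zeta(u)>b-\rho\}. \tag{2.4}$$
*If $f$ is constant on each side, we may take $\rho=0$.*

See Appendix A for the proof. The theorem shows that the candidates form a band whose thickness is of order $k$. Noise acts only at the two edges of this band.

**3. Accuracy of the first-order approximation.** Call $P$ *generic* if $\phi''\ne0$ and, for every $\delta>0$, there is $c_\delta>0$ such that $|\theta-r/q|\ge c_\delta q^{-2-\delta}$ for all fractions $r/q$. In particular $0<\theta<1$. By the Borel–Cantelli lemma, almost every point of a curved arc is generic. Define
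$$a_1=\frac{\theta(1+\theta)^2}{1+\theta^2},\qquad a_2=\frac{\phi'''}{40}+\frac{(\phi'')^2}{60}\left(\frac{2}{1+\theta}+\frac{\theta}{1+\theta^2}\right). \tag{3.1}$$

THEOREM 3.1. *Let $\Gamma$ be a regular arc. Take $k\asymp n^{2/p}$, $k^*/\sqrt{kn}\to\kappa\in(0,\infty)$ and $b=(\log n)^{-3}$.*

(i) *If $p\le6$, then $\sup_{P\in\Gamma}\Theta_n(P)=O(n^{-1+2/p})$ a.s.*

(ii) *If $p\le8$ and $\Gamma$ is curved, the same conclusion holds.*

(iii) *If $p<10$ and $P$ is generic, then*
$$\frac nk(\hat\theta-\theta)\to a_1\kappa^{-2}+a_2\kappa^2\quad a.s.$$

*In each case the distance from $P$ to the line is also $O(n^{-1+2/p})$ a.s.*

The proof is in Appendix B.

The term in $a_1$ arises because the square window cuts the band obliquely, which turns the line toward the diagonal. The term in $a_2$ comes from the bending of the curve. When $a_2>0$, the limit in (iii) is smallest at $\kappa=(a_1/a_2)^{1/4}$, where it equals $2\sqrt{a_1a_2}$.

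**4. Distribution of the fitted slope.** To rule out better rates we must consider every admissible tuning. Let
$$\lambda_n=\eta^2+\frac{\eta}{\sqrt{bkk^*}}.$$
For random variables $V_n\ge0$, write $V_n\succeq r_n$ if $\Pr(V_n\le c_nr_n)\to0$ whenever $c_n\to0$. This excludes every rate $o(r_n)$, in probability and almost surely.

THEOREM 4.1. *Suppose that the errors are Gaussian, that $P$ is a generic point of a regular arc, and that $f$ is constant on each side near $P$. For any $p>4$ and any admissible tuning,*
$$\hat\theta-\theta=a_1\left(\frac{k}{k^*}\right)^2+a_2\left(\frac{k^*}{n}\right)^2+s_nZ_n+o_P(\lambda_n), \tag{4.1}$$
*where $Z_n\to N(0,1)$ in distribution and $s_n\asymp\eta/\sqrt{bkk^*}$ is nonrandom. Hence $\Theta_n(P)=O_P(\lambda_n)$. If $a_2>0$, then also $\Theta_n(P)\succeq\lambda_n$.*

The proof is in Appendix C.

For given $k$ and $b$, the random error cannot be removed by enlarging $k^*$. Noise in the thickness of the band moves the mean of the candidates along the curve, and the curvature converts this displacement into a rotation. Since $\eta\ge(k/k^*)^{1/4}(k^*/n)^{3/4}$, we have
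$$\lambda_n\ge \frac kn+b^{-1/2}k^{-1/4}n^{-3/4}\ge b^{-2/5}n^{-4/5}. \tag{4.2}$$
The first inequality is sharp in order when $k^*\asymp\sqrt{kn}$. Thus the best exponent at such a point improves up to $p=10$ and deteriorates afterward.

**5. Lower bounds for the PC line.** We use two fixed surfaces,
$$f_1=I\{y\le\tfrac12+(x-\tfrac12)^3\},\qquad f_2=I\{(x-\tfrac12)^2+(y-\tfrac12)^2\le\tfrac1{16}\}.$$

THEOREM 5.1. *Let the errors be Gaussian. The following hold for every $p>4$ and every admissible tuning.*

(i) *For $f_1$, let $P_0=(\frac12,\frac12)$ and let $P_1$ be any generic point with $|x-\frac12|\le\frac14$. Along even $n$,*
$$\max\{\Theta_n(P_0),\Theta_n(P_1)\}\succeq n^{-2/3}.$$

(ii) *For $f_2$, we have $\sup_P\Theta_n(P)\succeq n^{-3/4}$, where $P$ ranges over the circle.*

(iii) *For $f_2$ and every generic $P$, we have $\Theta_n(P)\succeq\lambda_n$. In particular $\Theta_n(P)\succeq n^{-1+2/p}$ and $\Theta_n(P)\succeq b^{-2/5}n^{-4/5}$.*

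The proof is in Appendix D.

Part (iii) shows that, on the disc, the stated rate can never be improved, and that attaining it forces $k^*\asymp\sqrt{kn}$. Since $b\to0$, Theorems 3.1 and 5.1 together give the following.

COROLLARY 5.1. *Fix $p>4$. There is an admissible tuning under which $\Theta_n=O(n^{-1+2/p})$ a.s., for all error laws in* (2.1),

(i) *at every point of every regular arc, if and only if $p\le6$;*

(ii) *uniformly on every curved arc, if and only if $p\le8$;*

(iii) *at almost every point of every curved arc, if and only if $p<10$.*

No other method can improve on $n^{-2/3}$ uniformly over a $C^3$ ball. This follows from the familiar argument of Korostelev and Tsybakov (1993). Put a horizontal line midway between two rows, and add a bump of width $n^{-1/3}$ and height $c/n$. The data do not change, while the slope changes by order $n^{-2/3}$.

**6. Concluding remarks.** Qiu (1998) left open the choice of the two window widths. For the direction of the line, the balance between them is $k^*\asymp\sqrt{kn}$. At $p=6$ this gives $k^*\asymp n^{2/3}$, which is also the width used there for fitting the surface away from the jumps.

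The bounds $n^{-3/4}$ and $n^{-4/5}$ concern this procedure, and we do not claim that they are minimax. Indeed, the proof shows that an ordinary least squares line through the same candidates has no term in $a_1$. We have not treated a threshold based on an estimated variance, singular points of the JLCs, or the risk of the final surface fit.

## APPENDIX

Lengths are now measured in pixels. The curve is the graph of $F(t)=n\phi(t/n)$. The point $P$ has abscissa $t_P$, and $i_P$ is the nearest integer. Put $B=M/n$. On $|t-t_P|\le5M$ we have $|F'-\theta|\le CB$ and $|F''|\le C/n$.

Throughout, $n$ is large. The constants $c,C$ are uniform over $P\in\Gamma$, except in statements about one generic point. Put $\tau=C\log n/k$. By (2.3),
$$k^2/n\to0,\qquad \tau=o(b),\qquad\rho=o(b).$$

**A. Proof of Theorem 2.1.** The moment condition and the Borel–Cantelli lemma give $\max_{i,j\le n}|\epsilon_{ij}|=o(k)$ a.s. Adding a constant to all observations does not affect the procedure. We may therefore truncate the errors at $\pm k$ and recenter them. Gaussian errors are left as they are. By Bernstein's inequality or the Gaussian tail bound, the event $\Omega_n$ that
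$$|\bar\epsilon(u)|\le\tau,\qquad\Big\|\sum_{s\in W}s\,\epsilon_{u+s}\Big\|_\infty\le k^3\tau\qquad\text{for all }u \tag{A.1}$$
has probability at least $1-n^{-20}$. It suffices to prove (2.4) on $\Omega_n$.

Let $\mathcal Q=[-\frac12,\frac12]^2$ and $\|\nu\|_1=1$. Let $\alpha(x)$ be the area of $\{s\in\mathcal Q:\nu\cdot s\le x\}$. We need two geometric facts.

(a) Shrinking the half-square $\{\nu\cdot s\le0\}$ toward its extreme vertex shows that $\alpha(x-\frac12)\ge2x^2$ for $0\le x\le\frac12$. The density $\alpha'$ is symmetric and unimodal. Hence $\alpha$ increases by at least $\frac18$ on every subinterval of $[-\frac12,\frac12]$ of length $\frac14$.

(b) The centroid of a planar convex body lies in the middle third of each supporting strip. For $0\le a<\frac12$, the centroid $c_a$ of $\{s\in\mathcal Q:\nu\cdot s\le-a\}$ therefore satisfies $-\nu\cdot c_a\ge\frac16+\frac23a$. Also $\frac16\le\|c_a\|_\infty\le\frac12$.

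Suppose that $u=(i,j)$ is above the curve. The other case follows by reflection and a change of sign. Let $\nu$ be the upward normal at $(i,F(i))$, normalized as above, and put $a=\nu_2(j-F(i))/k$. Within $2k$ columns of $u$, the curve is $o(1)$ pixels from its tangent. So for $\|u'-u\|_\infty\le k$, the fraction of $u'+W$ below the curve is
$$A_-(u')=\alpha\big(-a-\nu\cdot(u'-u)/k\big)+O(1/k).$$
With $J_u=J(u/n)=J+O(B)$, we also have
$$\bar z(u')=g(u/n)+J_uA_-(u')+\bar\epsilon(u')+O(k/n).$$

First suppose that $JA(u)<b/2$. One of the shifts $\pm d$ has nonnegative inner product with $\nu$. The corresponding window has $A_-\le A(u)+O(1/k)$. The minimum in (2.2) is then at most $J_uA(u)+O(\tau)<b$, and all three indicators in (2.4) vanish.

Now suppose that $JA(u)\ge b/2$. Then $k^{-3}v(u)=J_u\alpha(-a)c_a+O(\tau)$, and the main term has norm at least $cb$. By (b),
$$-\nu\cdot d/k\ge\tfrac13+\tfrac43a-o(1). \tag{A.2}$$
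By (a), $A_-(u+d)\ge A(u)+\frac18-o(1)$, so the difference at $u+d$ exceeds $b$.

If $a\le\frac14$, then likewise $A_-(u-d)\le A(u)-\frac18+o(1)$, and all three indicators equal 1. If $a>\frac14$, then (A.2) puts the window at $u-d$ entirely above the curve. In that case $u$ is a candidate exactly when
$$J_uA(u)+\zeta(u)+O(k/n)>b.$$
When $JA(u)>2b$, all three indicators equal 1. Otherwise $J_uA(u)=JA(u)+O(bB)$, which gives (2.4). Both remainders vanish when $f$ is constant on each side. □

**B. Proof of Theorem 3.1.** The vector $d(u)$ depends only on the data in $u+W$, and the shifted windows are disjoint from $u+W$. Hence every $\zeta(u)$ is distributed as the difference of two independent window means. Clip $\zeta(u)$ to $[-2\tau,2\tau]$, which changes nothing on $\Omega_n$, and put $G(x)=\Pr(\zeta(u)>-x)$.

Let $\chi(u)$ be the candidate indicator, altered off $\Omega_n$ only as needed to satisfy the two bounds in (2.4). It depends only on errors within $k+l$ columns of $u$. Sums over consecutive blocks of $3k$ columns therefore form a 1-dependent sequence. Call $u$ *uncertain* if $|JA(u)-b|\le2\tau+\rho$. At all other pixels $\chi(u)$ is nonrandom.

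LEMMA B.1. *Suppose that $b/2\le JA(u)\le2b$. Moving $u$ one row away from the curve lowers $A(u)$ by at least $c\sqrt b/k$. At a generic point the decrease is also at most $C\sqrt b/k$. If $k\sup|F'|\le1$ on the window, it equals $1/k$.*

PROOF. Let $h_1,\dots,h_k$ count the opposite-side pixels in the columns of $u+W$. Then $\sum h_s\asymp k^2b$ and $|h_s-h_{s'}|\le2|s-s'|+1$. Thus $\max h_s=O(k\sqrt b)<k$, and the move lowers $k^2A$ by the number $N_+$ of positive $h_s$. Either $N_+=k$ or every $h_s\le2N_++1$. In both cases $N_+\ge ck\sqrt b$.

At a generic point $F'\ge\theta/2$, so $\sum h_s\ge cN_+^2$. In the last case the $h_s$ differ by at most 1 and their mean tends to infinity, so $N_+=k$. □

Each column thus has at most $R=C(\log n+k\rho)/\sqrt b$ uncertain pixels.

We next express the slope through moments. At a point $(x,y)$ put
$$X=\frac{x-t_P}{M},\qquad Y=\frac{y-F(t_P)-\theta(x-t_P)}{M\eta}.$$
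For a measure $\mu$, let $m_\omega(\mu)=(kM)^{-1}\int\omega\,d\mu$, where $\omega\in\{1,X,Y,X^2,XY,Y^2\}$. We regard $\chi$ as a counting measure on the columns $|i-i_P|\le M$ near the curve.

All measures below live within $Ck$ of the curve. They give mass at most $Ck$ to every column, and at least $ck$ to those with $|X|\le\frac12$. Hence $X$ and $Y$ are bounded, while $m_1$ and $\operatorname{var}X$ are bounded below. With variances and covariances taken under the normalized measure, define
$$\beta=\eta\,\frac{\operatorname{cov}(X,Y)}{\operatorname{var}X},\qquad\gamma=\eta^2\frac{\operatorname{var}Y}{\operatorname{var}X}-\beta^2.$$

The least squares slope is $t=\theta+\beta$. The covariance matrix of $(x,y)$ is proportional to $\left(\begin{smallmatrix}1&t\\t&t^2+\gamma\end{smallmatrix}\right)$, whose leading eigenvector has slope $t+t\gamma/(1+t^2)+O(\gamma^2)$. So the PC slope is
$$\theta+\beta+\frac{\theta\gamma}{1+\theta^2}+O(\eta^3). \tag{B.1}$$
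A change of $O(e)$ in the moments changes $\beta$ by $O(\eta e)$ and $\gamma$ by $O(\eta^2e)$.

If $|\theta|$ stays away from 1, the support of $\chi$ lies inside the square window. In general the top and bottom of the window remove pixels from only $O(M\eta)$ columns, which changes the moments by $O(\eta)$.

The effect of the lattice is measured by
$$\Delta=\sup_{\mathcal I,H}\Big|\#\{i\in\mathcal I:F(i)\bmod1\in H\}-|H|\,\#\mathcal I\Big|.$$
Here $\mathcal I$ ranges over intervals of integers in $[t_P-2M,t_P+2M]$, and $H$ over arcs of $\mathbb R/\mathbb Z$.

LEMMA B.2. *There is a nonrandom measure $\mu_0$ for which*
$$\beta+\frac{\theta\gamma}{1+\theta^2}=a_1(k/k^*)^2+a_2(k^*/n)^2+o(\eta^2) \tag{B.2}$$
*and*
$$|Em_\omega(\chi)-m_\omega(\mu_0)|\le C\Big(e_1+e_2+\frac{\Delta}{kM}\Big). \tag{B.3}$$
*In general $e_1=B$ and $e_2=(\rho+k^{-2})\log n/\sqrt b$. At a generic point we may take $e_1=B\sqrt b$. If $f$ is constant on each side, we may take $e_2=0$.*

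PROOF. We first replace $E\chi(u)$ by $G(JA(u)-b)$. The two are equal if $\rho=0$ or if $u$ is not uncertain. By the Berry–Esseen theorem, $\zeta(u)$ falls in a given interval of length $2\rho$ with probability at most $C(k\rho+1/k)$. The total change in a column is therefore at most
$$R\min\{1,C(k\rho+1/k)\}\le Cke_2.$$

Next we freeze the slope. Put
$$U(i)=F(i+l)+l+1,\qquad L(i)=F(i-l)-l-1,$$
$$\mathcal A(t)=k^{-2}\sum_{s=0}^{k-1}\min\{k,\lfloor t-\theta s\rfloor_+\},\qquad\Pi(t)=G(J\mathcal A(t)-b).$$
Let $t=U(i)-j$ if $u=(i,j)$ is above the curve, and $t=j-L(i)$ if it is below. Counting column by column shows that $A(u)$ is the sum defining $\mathcal A(t)$, with each argument $t-\theta s$ changed by $O(Bs)$. Pixels exactly on the curve are covered by an arbitrarily small further change. Hence
$$\Pi(t-Cke_1)\le G(JA(u)-b)\le\Pi(t+Cke_1) \tag{B.4}$$
with $e_1=B$.

At a generic point (B.4) also holds with $e_1=B\sqrt b$. Indeed, all three terms equal 1 when $t\ge C'k\sqrt b$. For smaller $t$, only indices $s=O(k\sqrt b)$ contribute to the sums.

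The function $\Pi$ is nondecreasing and right-continuous. It is the distribution function of a variable $T$ with $0\le T\le Ck\sqrt b$. On both sides of the curve,
$$\Pi(t)=\Pr\{L(i)+T\le j\le U(i)-T\}.$$
For fixed $T$, a strip of height $2Cke_1$ along either edge of this band contains $O(kMe_1+\Delta)$ pixels. By (B.4), replacing $G(JA(u)-b)$ with $\Pi(t)$ changes the moments by $O(e_1+\Delta/(kM))$.

Let $\mu_0$ have density $\Pr\{L(i)+T\le y\le U(i)-T\}$ with respect to $dy$ on column $i$. Fix $T$ again. By the Euler–Maclaurin formula, the sum of $\omega$ over the pixels of a column differs from its integral by at most six endpoint terms. Each term is a periodic Bernoulli function of $U(i)-T$ or $L(i)+T$, multiplied by a $y$-derivative of $\omega$ of order at most two. These multipliers are bounded and have bounded variation in $i$.

Koksma's inequality bounds the sum of a mean-zero periodic function of $F(i)$ over $\mathcal I$ by its variation times $\Delta$ [Kuipers and Niederreiter (1974), Chapter 2]. Summation by parts now gives a total error $O(\Delta)$. This proves (B.3).

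It remains to compute under $\mu_0$. The mass of column $i$ is $U(i)-L(i)-2ET\sim k(1+\theta)$. As a function of $i$ it is proportional to
$$1+\frac{\phi''BX}{1+\theta}+o(\eta).$$
Within that column, $\eta Y$ has mean and variance
$$\tfrac12\phi''BX^2+\tfrac16\phi'''B^2X^3+o(\eta^2),\qquad\tfrac13(1+\theta)^2(k/k^*)^2+o(\eta^2).$$
Sums over $i$ may be replaced by integrals over $-1\le X\le1$, since $1/M=o(\eta)$. For uniform $X$ we have $EX^2=\frac13$, $EX^4=\frac15$ and $\operatorname{var}X^2=\frac4{45}$. Therefore
$$\beta=B^2\left(\frac{\phi'''}{10}+\frac{2(\phi'')^2}{15(1+\theta)}\right)+o(\eta^2),\qquad\gamma=\frac{(\phi'')^2B^2}{15}+(1+\theta)^2\Big(\frac k{k^*}\Big)^2+o(\eta^2).$$
Since $B\sim k^*/(2n)$, this gives (B.2). □

LEMMA B.3. (i) *Always $\Delta\le CM$.*

(ii) *On a curved arc, $\Delta\le C(\sqrt n+Mn^{-1/3})$.*

(iii) *At a generic point, $\Delta\le C_\delta n^\delta(1+Mn^{-1/3})$ for every $\delta>0$.*

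PROOF. Part (i) is trivial. Part (ii) is classical. Since $|F''|\asymp1/n$, van der Corput's second derivative bound gives
$$\Big|\sum_{i\in\mathcal I}e^{2\pi\sqrt{-1}\,hF(i)}\Big|\le C\big(M\sqrt{h/n}+\sqrt{n/h}\big).$$
The Erdős–Turán inequality then yields, for each integer $Q\ge1$,
$$\Delta\le CM/Q+C\sum_{h\le Q}h^{-1}\big(M\sqrt{h/n}+\sqrt{n/h}\big).$$
See Kuipers and Niederreiter (1974) for both inequalities. Take $Q=\lfloor n^{1/3}\rfloor$.

For (iii) we keep this $Q$ and use Vinogradov's device of cutting $\mathcal I$ into blocks. Let $i$ be the first unused integer, and let $K$ be the smaller of $Q$ and the number of unused integers. Dirichlet's theorem gives a reduced fraction $r/q$ with $q\le K$ and $|F'(i)-r/q|\le1/(qK)$. Take the next $q$ integers as a block. On this block,
$$F(i+s)=F(i)+rs/q+O(1/q).$$
So each block contributes $O(1)$ to $\Delta$, and it suffices to count the blocks. Genericity gives $cn^{-\delta}q^{-2}\le CB+1/(qK)$, and hence
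$$q\ge cn^{-\delta}\min(B^{-1/2},K). \tag{B.5}$$
It follows that at most $Cn^\delta(Q\sqrt B+\log n)$ blocks have $K<Q$.

Now consider the blocks with $K=Q$ and $q_0\le q<2q_0$. Their fractions lie within $w=CB+1/(q_0Q)$ of $\theta$, and distinct ones are at least $1/(4q_0^2)$ apart. If any exists, then $wq_0^2\ge cn^{-\delta}$. There are thus at most $Cn^\delta wq_0^2$ such fractions.

Since $|F''|\ge c/n$, each fraction serves at most $1+Cn/(q_0^2Q)\le C'n/(q_0^2Q)$ blocks. By (B.5), the number of these blocks is at most
$$Cn^\delta(M/Q+Q/q_0)\le Cn^{2\delta}(M/Q+Q\sqrt B+1).$$
Finally, $Q\sqrt B\le\sqrt{M/Q}\le1+M/Q$. Sum over dyadic $q_0$ and rename $\delta$. □

We now prove the theorem. Under its tuning, $\eta\asymp B\asymp k/M\asymp\sqrt{k/n}$. In all three parts $p<10$, so $n/k^5$ tends to zero as a power of $n$.

Apply Hoeffding's inequality separately to the odd and even blocks of $3k$ columns. With probability at least $1-n^{-10}$,
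$$|m_\omega(\chi)-Em_\omega(\chi)|\le CR\sqrt{\frac{\log n}{kM}}\le\eta(\log n)^C\Big\{(n/k^5)^{1/4}+\sqrt{k/M}\Big\}=o(\eta).$$
Also $e_2=o(\eta)$, because $\sqrt b\log n\to0$ and $k^{-2}\asymp\eta(n/k^5)^{1/2}$.

There are at most $n^2$ windows, and points of $\Gamma$ that share a window have tangents within $O(1/n)$ of each other. It is enough to treat one $P$ for each window. The Borel–Cantelli lemma, (B.1) and Lemma B.2 then give, almost surely and uniformly in $P$,
$$|\hat\theta-\theta|\le C\eta^2(1+\Delta/k^2).$$

For $p\le6$ we have $M=O(k^2)$. For $p\le8$ we have $\sqrt n+Mn^{-1/3}=O(k^2)$. Lemma B.3 now proves (i) and (ii).

At a generic point with $p<10$, Lemma B.3 gives $\Delta=o(k^2)$. Moreover $e_1=o(\eta)$, and the window removes no pixels. All moments are then within $o(\eta)$ of those of $\mu_0$, and (B.2) proves (iii).

Finally, the mean of the candidates is within $O(M\eta)=O(k)$ pixels of the tangent and within $O(M)$ pixels of $P$. Together with the bound on the slope, this gives the statement on distance. □

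**C. Proof of Theorem 4.1.** Here $\rho=e_2=0$, $e_1=o(\eta)$ and $\chi(u)=I\{JA(u)+\zeta(u)>b\}$. We have
$$\lambda_n/\eta\ge c\max\{k/M,\ B,\ (kM)^{-1/2}\}\ge c\max\{k/M,\ (kn)^{-1/3}\}.$$
For small $\delta$, Lemma B.3(iii) therefore gives
$$\frac{\eta\Delta}{kM}\le Cn^\delta(k^{-2}+k^{-2/3})\lambda_n=o(\lambda_n).$$
By Lemma B.2, the expected moments produce the bias in (4.1), up to $o(\lambda_n)$.

For the fluctuations, the Gaussian tail bound gives
$$\|\chi(u)-E\chi(u)\|_4\le C\exp\{-ck^2(JA(u)-b)^2\}. \tag{C.1}$$
By Lemma B.1, these norms sum to at most $C/\sqrt b$ over the uncertain pixels of a column. A centered block sum with bounded weights thus has $L^4$ norm at most $Ck/\sqrt b$. Consequently
$$m_\omega(\chi)-Em_\omega(\chi)=O_P\big((bkM)^{-1/2}\big).$$

Under $\mu_0$, and hence under $E\chi$, the mean of $X$ and $\operatorname{cov}(X,Y)$ tend to 0. Also $\operatorname{var}X\to\frac13$, $m_1\to2(1+\theta)$, and the mean of $Y$ is $\bar Y=\phi''B/(6\eta)+o(1)$. A first-order expansion in the moments gives
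$$\beta(\chi)-\beta(E\chi)=\frac{3\eta\,\xi}{2(1+\theta)kM}+o_P(\lambda_n),\qquad\xi=\sum_uX(Y-\bar Y)\{\chi(u)-E\chi(u)\}.$$
The fluctuation of $\gamma$ is $o_P(\eta^2)$. The block bound gives $\operatorname{Var}\xi\le CkM/b$. We prove the matching lower bound by correlating $\xi$ with a linear form in the errors.

Put $\ell(u)=(j-F(i))/(k(1+\theta))$ and
$$V(X)=\frac X\eta\left\{\frac{(1+\theta)k}{2M}+\frac{\phi''B}{2}\Big(X^2-\frac13\Big)\right\}.$$
The coefficients of $V$ are bounded. Since $\phi''\ne0$, we also have $\int_{-1}^1V^2\ge c$. Define
$$w(u)=V(X(u))\,I\{\tfrac32\le\ell(u)\le3,\ |i-i_P|\le2M\},\qquad\Lambda=\sum_uw(u)\epsilon_u.$$
Then $\operatorname{Var}\Lambda\le CkM$.

Let $u$ be an uncertain pixel above the curve. As $A(u)\asymp b\to0$, fact (a) of Appendix A gives $a=\frac12+o(1)$. Thus $\ell(u)=\frac12+o(1)$, the weight of $u$ in $\xi$ is $V(X(u))+o(1)$, and $w$ vanishes on $u+W$.

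Condition on the errors in $u+W$, and suppose that they satisfy (A.1). Then (A.2) and $|\nu\cdot d|\le k$ give $\ell(u-d)=\frac32+o(1)$. Hence the mean of $w$ over $u-d+W$ is $\bar w=V(X(u))/2+o(1)$. Gaussian integration by parts gives, conditionally,
$$E\big[\Lambda I\{\bar\epsilon(u-d)<x\}\big]=-\sigma^2\bar w\,\varphi_1(x),$$
where $\varphi_r$ is the $N(0,r\sigma^2/k^2)$ density. Take $x=JA(u)+\bar\epsilon(u)-b$ and remove the conditioning. We obtain
$$\operatorname{Cov}(\chi(u),\Lambda)=-\sigma^2\{V(X(u))/2+o(1)\}\,\varphi_2(JA(u)-b)+O(n^{-5}).$$
The last term covers the clipping and the failure of (A.1), by the Cauchy–Schwarz inequality. For an uncertain pixel below the curve, $w$ vanishes on both relevant windows when (A.1) holds, so the covariance is $O(n^{-5})$.

By Lemma B.1, successive uncertain values of $A$ are spaced by order $\sqrt b/k$. The sum of $\varphi_2(JA(u)-b)$ over the upper uncertain pixels of a column is therefore of exact order $k/\sqrt b$. Summing over columns gives $|\operatorname{Cov}(\xi,\Lambda)|\ge ckM/\sqrt b$. Hence $\operatorname{Var}\xi\asymp kM/b$.

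We use the following case of the theorem of Berk (1973). Row sums of a centered 1-dependent triangular array are asymptotically normal if the fourth moments are uniformly bounded, the row length tends to infinity, and the variance of the row sum divided by the row length has a positive limit. Apply it, along subsequences, to the block sums of $\xi$ divided by $k/\sqrt b$. This proves (4.1), with
$$s_n=\frac{3\eta\sqrt{\operatorname{Var}\xi}}{2(1+\theta)kM}.$$

If $a_2>0$, the bias is of exact order $\eta^2$. Every subsequence then has a further one along which $(\hat\theta-\theta)/\lambda_n$ converges in distribution to $N(x,y^2)$ with $(x,y)\ne(0,0)$. This law has no atom at zero, so $\Theta_n(P)\succeq\lambda_n$. □

**D. Proof of Theorem 5.1.** On a circle, $\phi'''=3\theta(\phi'')^2/(1+\theta^2)$. On the cubic, $\phi'''=6$. So $a_2>0$ at all the generic points concerned, and Theorem 4.1 gives $\Theta_n\succeq\lambda_n$ there. With (4.2), this proves (iii).

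Let $r_n$ be $n^{-2/3}$ in (i) and $n^{-3/4}$ in (ii). Along a subsequence on which $\lambda_n/r_n$ is bounded below, a generic point already gives the result. We may therefore assume that $\lambda_n=o(r_n)$.

We first describe the PC line where the curve is nearly horizontal. In both examples $f=I\{y\le\phi(x)\}$ locally, if we use the top of the circle. Theorem 2.1, Lemma B.1, (B.1) and (C.1) do not use the sign of $\theta$. Let $\vartheta$ be the supremum of $|F'|$ on $|t-t_P|\le5M$, and suppose that $k\vartheta\le1$.

For a horizontal edge with last lower row $h$, the expected candidate indicators in a column are symmetric about $h+\frac12$. Their sum does not depend on $h$. Let $\mu_1$ carry this profile in each column $i$, with $h=\lfloor F(i)\rfloor$.

Then $E\chi=\mu_1$ in column $i$ whenever $\lfloor F\rfloor$ is constant on $[i-l,i+l]$. There are $O(k(1+M\vartheta))$ other columns, because $F$ has at most two monotone pieces. In each of them, either edge of the profile moves by at most one row, so $\sum_j|E\chi-\mu_1|\le C$. The moments of $E\chi$ and $\mu_1$ thus differ by $O(1/M+\vartheta)$.

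By the last case of Lemma B.1, the norms in (C.1) sum to $O(1)$ in each column. So the moments of $\chi$ fluctuate by $O_P((kM)^{-1/2})$. Now (B.1) gives
$$\hat\theta=\frac{\sum_{|s|\le M}s\lfloor F(i_P+s)\rfloor}{\sum_{|s|\le M}s^2}+O_P(\lambda_n+\eta\vartheta). \tag{D.1}$$

*Part* (i). Here $M=o(n^{2/3})$, and at $P_0$ we have $\vartheta=O(B^2)=o(n^{-2/3})$. For even $n$ and $|s|\le M$,
$$\lfloor F(n/2+s)\rfloor=\lfloor n/2+s^3/n^2\rfloor=n/2-I\{s<0\}.$$
So (D.1) gives $\hat\theta=3/(2k^*)+o_P(n^{-2/3})$. The true slope is 0 and $n^{2/3}/k^*\to\infty$, which proves (i).

*Part* (ii). Here $M=o(n^{5/8})$ and $k=o(n^{1/4})$. Let $t_0=n/2$ be the abscissa of the top of the circle, and consider nonrandom points with $|t_P-t_0|\le C(M+\sqrt n)$. For these, $\vartheta=O(B+n^{-1/2})=o(n^{-3/8})$, so (D.1) applies. Put
$$\Psi(t)=F(t)-\lfloor F(t)\rfloor-\tfrac12,\qquad S(t)=\int_{-M}^Ms\,\Psi(t+s)\,ds.$$

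The least squares slope of $F$ itself is $\theta+O(B^2+1/n)$. The integrand of $S(t_P)$ has supremum and total variation $O(M(1+M\vartheta))$, which bounds the error in replacing the sum by the integral. Thus
$$\hat\theta-\theta=-\frac{3S(t_P)}{2M^3}+o_P(n^{-3/4}). \tag{D.2}$$
It suffices to find such a point with
$$|S(t_P)|\ge cM\min(M,\sqrt n), \tag{D.3}$$
because $n^{3/4}\min(M^{-1},\sqrt n\,M^{-2})\to\infty$. We use the identity
$$S'(t)=M\{\Psi(t+M)+\Psi(t-M)\}-\int_{t-M}^{t+M}\Psi, \tag{D.4}$$
which holds away from finitely many points.

Near the top, $F'$ is monotone and $|F'(t)|\asymp|t-t_0|/n$. By the second mean value theorem, the integral of $\Psi$ over an interval at distance at least $x$ from $t_0$ is $O(n/x)$. Its integral over any interval in this neighborhood is therefore $O(\sqrt n)$.

Moreover, $F$ falls by 2 on $[t_0,t_0+C\sqrt n]$, with slope $O(n^{-1/2})$. This range therefore contains an interval $I_0$ of length at least $c\sqrt n$ on which $\Psi\ge\frac14$.

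Suppose first that $M\ge K_0\sqrt n$, where $K_0$ is a large constant. Integrating (D.4) over $I_0+M$ shows that $S$ increases across this interval by
$$M\int_{I_0}\Psi+M\int_{I_0+2M}\Psi+O(n)\ge\tfrac14cM\sqrt n-Cn.$$
So (D.3) holds at one of its endpoints.

Suppose instead that $M<K_0\sqrt n$. Choose a jump point $t_1$ of $\Psi$ with $2K_0\sqrt n\le t_1-t_0\le C\sqrt n$, and put $t_2=t_1+M$. For $|t-t_2|\le M$, the interval $[t-M,t+M]$ lies where $F$ decreases. By (D.4), all jumps of $S'$ in this range are upward, and the jump at $t_2$ is at least $M$. Between the jumps, $|S''|\le2M\vartheta+1\le C_1$. Hence, for $0<x\le M$,
$$S(t_2+x)-2S(t_2)+S(t_2-x)\ge Mx-C_1x^2.$$
With $x=M/(2C_1)$ the right side is $M^2/(4C_1)$. So (D.3) holds at one of these three points. □
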